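# Comon's Conjecture and Rank Decompositions of Symmetric Tensors of Large Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang, and Qi proved that the rank and the symmetric rank of a symmetric tensor agree when the rank is at most the order $m$. We go beyond this range for large $m$. Let $\rho$ be the rank of the mode-1 unfolding, fix $K,\varepsilon>0$, and let $m$ be sufficiently large in terms of $K$ and $\varepsilon$ only. Over the complex field, the two ranks agree whenever the rank is at most $\rho+(3-\varepsilon)m$. Over the real or the complex field, if the rank is at most $\rho+Km$, then the two ranks differ by at most $\varepsilon m$, and the number of nonsymmetric terms in any rank decomposition is within $\varepsilon m$ of an integer multiple of $m$.

**Key words.** symmetric tensor, rank, symmetric rank, rank decomposition, Comon's Conjecture

**AMS subject classifications.** 15A69, 14N07

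## 1. Introduction

A tensor of order $m$ is an array with $m$ indices, and it is symmetric if permuting the indices does not change its entries. Its rank $r(\mathcal A)$ is the least number of outer products of vectors that add up to it. Its symmetric rank $r_S(\mathcal A)$ is defined in the same way, with all summands required to be symmetric. The two numbers agree for symmetric matrices, which suggested the following statement [7].

**Comon's Conjecture.** *Every symmetric tensor $\mathcal A$ satisfies $r(\mathcal A)=r_S(\mathcal A)$.*

The conjecture is false in general. Using a method of Shitov [16] (see also the erratum [8]), Lovitz [13] found a tensor of order three with rank 55 and symmetric rank 56 over both $\mathbb R$ and $\mathbb C$. Li [12] found a real tensor of order four with ranks 10 and 11. Equality is known when (1) the symmetric rank is at most two [7]; (2) the rank exceeds the rank of the mode-1 unfolding by at most one [9]; (3) the tensor belongs to certain special families [2, 10, 12]; (4) the rank is at most the order [17]. The last result, due to Zhang, Huang, and Qi, is the closest to ours. They also showed that if the rank is below the order, every rank decomposition is symmetric.

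We study what happens past this threshold. Let $\rho_k(\mathcal A)$ be the rank of the unfolding whose rows are indexed by $k$ modes, where $1\le k<m/3$. Fix $K,\varepsilon>0$ and let $m\ge m_0(K,\varepsilon)$. We prove, in every dimension, that
$$r(\mathcal A)\le\rho_k(\mathcal A)+Km\ \Longrightarrow\ r_S(\mathcal A)\le r(\mathcal A)+\varepsilon m\qquad\text{over }\mathbb R\text{ and }\mathbb C,$$
$$r(\mathcal A)\le\rho_k(\mathcal A)+3(m-k)-\varepsilon m\ \Longrightarrow\ r_S(\mathcal A)=r(\mathcal A)\qquad\text{over }\mathbb C.$$
The bound $m_0$ comes from Ramsey's theorem and is very large, so nothing new is claimed for small orders.

The idea is to replace about $em$ nonsymmetric terms by powers of points on a curve of degree $e$. For points in a single projective space, it is classical that slow growth of the Hilbert function produces a curve [4], and the role of lines in short symmetric decompositions is described in [1]. Here the points lie in a product of $m$ projective spaces, and only multilinear equations are available.

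Section 2 collects notation and two tools. Section 3 bounds the spans of the factors in a nonsymmetric rank decomposition. Section 4 constructs the curve and proves the first implication (Theorem 4.3). Section 5 proves the second (Theorem 5.2).

## 2. Preliminaries

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $V=\mathbb F^n$, and $S^m(V)$ is the space of symmetric tensors of order $m\ge4$. The elements of $[m]=\{1,\dots,m\}$ are called modes. We write $x\sim y$ for proportional nonzero vectors.

For $z=z_1\otimes\cdots\otimes z_m$ and $I\subseteq[m]$, let $z_I=\bigotimes_{j\in I}z_j$. For finite families $X,E$ of rank-1 tensors, put
$$\langle X\rangle_I=\operatorname{Span}\{z_I:z\in X\},\qquad h_X(I)=\dim\langle X\rangle_I,\qquad h_X(I\mid E)=h_{X\cup E}(I)-h_E(I).$$
The function $h_X$ is nondecreasing in $I$. The *$I$-components* of $X$ are the parts of the finest partition for which $\langle X\rangle_I$ is the direct sum of the spans of the parts. Enlarging $I$ refines this partition. If there is only one part, $X$ is *$I$-connected*.

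A *form on $I$* is a multilinear form $f$ in the modes $I$. We write $f(z)$ for its value at $z_I$, and $\bar f(v)=f(v,\dots,v)$. For a homogeneous polynomial $g$, let $g\circ\mathcal A$ be the contraction of $\mathcal A\in S^m(V)$ with the polarization of $g$. If $\mathcal A$ lies in the span of $X$, then
$$f=0\text{ on }X\quad\Longrightarrow\quad\bar f\circ\mathcal A=0.\tag{2.1}$$
The number $\rho_k(\mathcal A)=\dim\{g\circ\mathcal A:\deg g=k\}$ is subadditive in $\mathcal A$, and it is at most $h_X(I)$ when $|I|=k$.

We identify a decomposition with its family of terms. Every subfamily of a rank decomposition is a rank decomposition of its own sum. The terms of a rank decomposition stay linearly independent when any one mode is deleted [17, Lemma 3.1]. Hence their mode-$j$ factors span the column space of the mode-$j$ unfolding. For symmetric $\mathcal A$ we may replace $V$ by this space, so that $n=\rho_1(\mathcal A)$. We then call $\mathcal A$ *concise*.

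The last assertion of the next lemma is the splitting theorem of Lovitz and Petrov [14]; see also [15]. The proof of the relative version adapts their ear argument.

**Lemma 2.1.** *Let $I_1,\dots,I_p$ be disjoint subsets of $I$. If every $I$-component of $X\cup E$ meets $E$, then*
$$\sum_b h_X(I_b\mid E)\le h_X(I\mid E)\le|X\setminus E|.$$
*In particular, if $X$ is $I$-connected, then $\sum_b(h_X(I_b)-1)\le h_X(I)-1$.*

*Proof.* The hypothesis passes to subsets of $I$, so we may assume $p=2$ and $I=I_1\cup I_2$. If $X\setminus E$ is nonempty, choose a minimal $Y\subseteq X\setminus E$ with $\langle Y\rangle_I\cap\langle E\rangle_I\ne0$. The tensors $z_I$, $z\in Y$, are independent, and the intersection is spanned by one tensor $\sum_{z\in Y}c_zz_I$ with all $c_z\ne0$. Thus $h_Y(I\mid E)=|Y|-1$.

Let $P_b\subseteq\mathbb F^Y$ be the space of value vectors of forms on $I_b$, and let $P_b^0$ be the subspace coming from forms that vanish on $E$. Under the nondegenerate pairing $\sum c_zf(z)g(z)$, we have $P_1^0\perp P_2$ and $P_1\perp P_2^0$, but $P_1\not\perp P_2$. Hence $P_2^0\neq P_2$, and
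$$h_Y(I_1\mid E)+h_Y(I_2\mid E)=\dim P_1^0+\dim P_2^0\le|Y|-1.$$
Replace $E$ by $E\cup Y$ and use induction. For the last assertion, let $E$ be one member of $X$. ∎

**Lemma 2.2.** *Let $\mathcal B\ne0$ be a complex symmetric tensor of order greater than $2k$, with $\rho_k(\mathcal B)\le k$. Then $g\circ\mathcal B$ is a nonzero tensor power of a vector for some $g$ of degree at most $k$.*

*Proof.* If $\mathcal B$ is not a power, there are linear forms $u,u'$ with $u\circ\mathcal B$ and $u'\circ\mathcal B$ independent. Let $R$ be the polynomial ring modulo the annihilator of $\mathcal B$. Since $\dim R_k\le k$, Macaulay's bound [5, Section 4.2] gives $\dim R_{k+1}\le\dim R_k$. So multiplication by some nonzero combination $w$ of $u,u'$ is not injective on $R_k$. Then $w\circ\mathcal B\ne0$ and $\rho_k(w\circ\mathcal B)=\dim wR_k<\rho_k(\mathcal B)$. Repeating this gives a power in at most $k$ steps. ∎

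## 3. Irreducible rank decompositions

Call a rank decomposition of a symmetric tensor *irreducible* if it has at least two terms and no nonempty proper subfamily has a symmetric sum. Every rank decomposition of a symmetric tensor can be partitioned into symmetric terms and irreducible rank decompositions. An irreducible one has no symmetric term, so it has at least $m$ terms by [17, Theorem 3.8].

Components are used in a way similar to the next lemma in [12, Lemma 5.1].

**Lemma 3.1.** *Let $X$ be a rank decomposition of $\mathcal A\in S^m(V)$, let $J$ be a nonempty proper subset of $[m]$, and let $Y$ be a $J^c$-component. Then the sum of $Y$ is symmetric in the modes $J$, and $\langle Y\rangle_{\{j\}}$ is the same space for all $j\in J$.*

*Proof.* Let $\mathcal A_Y$ be the sum of $Y$. For a permutation $\sigma$ of $J$, we have $\sum_Y(\mathcal A_Y-\sigma\mathcal A_Y)=0$. The summands lie in the independent spaces $V^{\otimes|J|}\otimes\langle Y\rangle_{J^c}$, so each vanishes. The second assertion follows because $Y$ is a rank decomposition of $\mathcal A_Y$. ∎

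We call $Y$ *constant* if this common space has dimension one.

**Lemma 3.2.** *Let $X$ be an irreducible rank decomposition with $r$ terms. For disjoint $I_1,\dots,I_p\subseteq[m]\setminus\{1\}$, we have $\sum_b(h_X(I_b)-1)\le2(r-1)$.*

*Proof.* Start with a subfamily $E$ of one term. While $E\ne X$, the sum of $E$ is not invariant under some transposition $(1\,j)$. By Lemma 3.1, some $\{1,j\}^c$-component $Y$ meets $E$ and is not contained in it. Lemma 2.1 gives $\sum_{b:\,j\notin I_b}h_Y(I_b\mid E)\le|Y\setminus E|$. The set $I_b$ containing $j$, if any, contributes at most $|Y\setminus E|$ more. Replace $E$ by $E\cup Y$, continue until $E=X$, and add the inequalities. ∎

The next result removes the factor 2, up to small errors.

**Proposition 3.3.** *Fix $K\ge1$, $0<\varepsilon<1/3$, and an integer $t\ge1$, and let $m$ be sufficiently large. For every irreducible rank decomposition $X$ with $r\le Km$ terms, there is a set $M$ of at least $(1-3\varepsilon)m$ modes such that*
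$$\sum_b\bigl(h_X(I_b)-K/\varepsilon-1\bigr)\le r+\varepsilon m$$
*for every family of disjoint $t$-element subsets $I_b$ of $M$.*

*Proof.* We may assume that the tensor is concise. Then $n\le4K+1$ by Lemma 3.2.

For $z\in X$, put $D(z)=\{j:z_j\not\sim z_1\}$. A random choice and the union bound give a set $S\ni1$ of at most $\varepsilon m$ modes that meets every $D(z)$ with more than $m^{1/3}$ elements. Call $z$ *flat* if $D(z)\cap S=\emptyset$. A flat term has $|D(z)|\le m^{1/3}$. Let $W$ be the set of first factors of flat terms.

For $w\in W$, let $X_w$ consist of the flat terms with $z_1\sim w$. We claim that, for some $j\notin S$, a member of $X_w$ lies in a nonconstant $(S\cup\{j\})^c$-component. Otherwise $X_w$ is a union of such components for every $j$, so its sum is symmetric by Lemma 3.1. Then $X_w=X$ and $n=1$, which is impossible.

Choose at most $n^t$ vectors $w\in W$ whose $t$th powers span all $t$th powers of vectors in $W$. For each of them choose $j$ and $z\in X_w$ as in the claim, and add $j$ and $D(z)$ to $S$. Call the resulting set $J_0$. Add further modes one at a time to obtain $J_0\subset J_1\subset\dots\subset J_{\lceil\varepsilon m\rceil}$. These sets have at most $3\varepsilon m$ elements.

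Let $J_l=J_{l-1}\cup\{j\}$, and let $Y'$ be a nonconstant $J_l^c$-component. Then $h_{Y'}(J_{l-1}^c)>h_{Y'}(J_l^c)$. Indeed, equality would make a general contraction of mode $j$ an isomorphism between the two spans. So $Y'$ would be $J_{l-1}^c$-connected, and Lemma 2.1 would give strict inequality after all. Hence the number of nonconstant $J_l^c$-components is at most $h_X(J_{l-1}^c)-h_X(J_l^c)$. For some $J=J_l$, this number is at most $K/\varepsilon$.

Put $M=J^c$, and let $Y$ be the union of the nonconstant $M$-components. Applying Lemma 2.1 to each of them gives
$$\sum_b\bigl(h_Y(I_b)-K/\varepsilon\bigr)\le|Y|.\tag{3.1}$$
All terms outside $Y$ are flat. The terms $z$ chosen above lie in $Y$ and satisfy $D(z)\subseteq J$. Therefore $w^{\otimes t}\in\langle Y\rangle_{I_b}$ for every $w\in W$. So a form on $I_b$ that vanishes on $Y$ can be nonzero only at flat terms $z$ with $D(z)\cap I_b\ne\emptyset$.

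Say that two sets $I_b$ *conflict* if both meet $D(z)$ for some flat $z$. There are at most $Km^{5/3}$ conflicting pairs. By repeated use of Turán's theorem, all but $O(m^{5/6})$ of the sets can be arranged in groups of $n^t$, with no conflict inside a group.

Consider one group, with union $G$. For each $I_b$ in it, choose a space of forms on $I_b$ that vanish on $Y$, has dimension $h_X(I_b\mid Y)$, and embeds in $\mathbb F^X$ by evaluation. Fix a linear form $u_0$ that vanishes at no factor of $X$, and extend these forms to $G$ by using $u_0$ in the other modes. Forms from different sets have disjoint supports in $X$, so the direct sum of the spaces embeds in $\mathbb F^X$. For $f$ in this sum, $\bar f$ is $u_0^{|G|-t}$ times a polynomial of degree $t$. Thus $\bar f=0$ on a subspace of codimension at most $n^t$.

Let $\Delta$ be a finite family of $m$th powers spanning $S^m(V)$. We have shown that
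$$h_X(G\mid Y\cup\Delta)\ge\sum_{I_b\subseteq G}\bigl(h_X(I_b\mid Y)-1\bigr).$$
Every $[m]$-component of $X\cup\Delta$ meets $\Delta$, because a component avoiding $\Delta$ would be a subfamily of $X$ with sum zero. Lemma 2.1 therefore bounds the sum of the left sides over all groups by $|X\setminus Y|$. Including the leftover sets, we get
$$\sum_b\bigl(h_X(I_b\mid Y)-1\bigr)\le|X\setminus Y|+O(m^{5/6}).$$
Adding (3.1) completes the proof. ∎

## 4. Rank and symmetric rank in the linear range

Say that $\mathcal A\in S^m(V)$ has *type $(e,c)$* if it lies in the span of the $m$th powers of the $\mathbb F$-points of a reduced projective curve of degree at most $e$ and of at most $c$ further $\mathbb F$-points. The curve may be reducible or empty. The $k$th powers of the points of an irreducible curve of degree $\gamma$ span a space of dimension at most $\gamma k+1$. Hence type $(e,c)$ implies
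$$r_S(\mathcal A)\le em+e+c,\qquad\rho_k(\mathcal A)\le ek+e+c.\tag{4.1}$$

**Proposition 4.1.** *Fix integers $n\ge2$ and $e\ge1$, and a real number $0<\theta<e+1$. For every sufficiently large integer $N$, with $t=N^{10}$, there are $T,c,m_0$ with the following property. Let $X$ be a decomposition of $\mathcal A\in S^m(\mathbb F^n)$, where $m\ge m_0$. Suppose that, for some set of $T$ modes, $h_X(I)\le\theta t$ for all its $t$-element subsets $I$. Then $\mathcal A$ has type $(e,c)$.*

*Proof.* All spans and forms are taken over $\mathbb C$ until the last paragraph. Put
$$a=N^6,\qquad k_1=N^9,\qquad\lambda=\lceil\theta t\rceil,\qquad D=(\lambda+e)^n,\qquad c=n\lambda+D^3.$$
Consider unions in $\mathbb P^{n-1}$ of a reduced curve of degree at most $e$, at most $c$ points, and at most $e$ double points (first-order neighborhoods). They have finitely many Hilbert polynomials. By Gotzmann's regularity theorem [5, Section 4.3], there is $d>e$ such that all their ideals are generated in degrees at most $d$.

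Let $\Omega$ be the set of complex projective points $x$ such that $x^{\otimes(m-dt)}=g\circ\mathcal A$ for some $g$ of degree $dt$. For large $m$, any $n^{dt}+1$ such powers would be independent, so $|\Omega|\le n^{dt}$. Fix a linear form $u_0$, defined over $\mathbb F$, that vanishes at no factor of $X$ and at no point of $\Omega$. Only the span of $X$ matters, so we normalize all these vectors by $u_0=1$. We take $T$ large enough for the two applications of Ramsey's theorem below.

*Step 1. Terms that differ from a power in one mode.* Given $x\in\Omega$, associate to $z\in X$ the binary word that has 1 in mode $j$ exactly when $z_j\ne x$. By Ramsey's theorem, the given modes contain a large subset $M_1$ such that, for each $x$ and each $k\le2a+2$, the same words appear on all $k$-element subsets of $M_1$.

At most $h_X(I)$ words appear on a set $I$. To see this, choose a linear form $u$ that vanishes at $x$ and at no other factor. Replacing 1 by $u$ and 0 by $u_0$ turns the words into forms on $I$. Their values on $X$ are triangular with respect to inclusion of supports, hence independent. In particular, at most $\theta t<\binom a2$ words appear on $a$ modes.

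It follows that no word on $M_1$ contains $0^a110^a$, $10^a10^a$, or $0^a10^a1$ as a subsequence. In the first case, homogeneity would give, on a fixed set of $a$ modes, a word with any prescribed first and last 1. In the other cases we could prescribe the last two, or the first two, ones. Each case gives $\binom a2$ words. Consequently,

(∗) a word on $M_1$ containing the subsequence $0^{2a}10^{2a}$ has exactly one 1.

Call $z$ a *tooth at $x$ in mode $j$* if its word on $M_1$ has a single 1, in mode $j$. Let $X^+$ be obtained from $X$ by deleting all teeth and adding $x^{\otimes m}$ for all $x\in\Omega$. By the definition of $\Omega$, we have $\langle X^+\rangle_I\subseteq\langle X\rangle_I$ when $|I|\le t$.

Call $x\in\Omega$ *loose* on a set $I$ of $2k_1+1$ modes if $\langle X^+\rangle_I$ contains $x^{\otimes k_1}\otimes v\otimes x^{\otimes k_1}$ for some $v\notin\mathbb Cx$. Ramsey's theorem gives $M_2\subseteq M_1$ with $4dt$ elements such that:

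- $h_{X^+}(I)=h(|I|)$ depends only on $|I|$, for $I\subseteq M_2$ with $|I|\le t$;
- each $x\in\Omega$ has teeth in all modes of $M_2$ or in none;
- each $x\in\Omega$ is loose on all $(2k_1+1)$-element subsets of $M_2$ or on none.

Let $\Omega_1$ be the set of points with teeth in $M_2$.

*Step 2. The growth of $h$.* Let $J\subseteq M_2$ have $k\le t-4a$ elements, and let $S\subseteq M_2$ consist of $2a$ modes before $J$ and $2a$ modes after $J$. Let $\Omega'\subseteq\Omega$ have at most $e+1$ elements. For $x\in\Omega'$ and $j\in J$, let $\tau_{x,j}$ be a rank-1 tensor in the modes $J\cup S$ whose factors are proportional to $x$ in every mode except $j$, and not in mode $j$. We claim that
$$\dim\bigl(\langle X^+\rangle_{J\cup S}+\operatorname{Span}\{\tau_{x,j}\}\bigr)\ge h(k)+|\Omega'|(k-1).\tag{4.2}$$

Since $4a>e+1$, Lemma 2.1 shows that the powers $x^{\otimes4a}$, $x\in\Omega'$, are independent, and that their span contains no rank-1 tensors other than their multiples. Hence the $|\Omega'|k$ tensors $\tau_{x,j}$ are independent. Also, some form on $S$ vanishes at these powers and at no other $z_S$, $z\in X^+$. Contraction with this form kills all $\tau_{x,j}$. By (∗), each $z\in X^+$ that it kills has $z_J=x^{\otimes k}$ for some $x\in\Omega'$. So the image of $\langle X^+\rangle_{J\cup S}$ has dimension at least $h(k)-|\Omega'|$. This proves (4.2).

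If some $x$ were loose, we could take all $\tau_{x,j}$ in $\langle X^+\rangle_{J\cup S}$, with $J\cup S$ in the middle of $M_2$. This would give $h(k+4a)\ge h(k)+k-1$ for $k\le k_1-4a$. Summing yields $h(k_1)\ge(1-o(1))N^{12}/8>\theta t$, a contradiction. So no point is loose.

Let $\delta$ be the least value of $h(k+1)-h(k)$ for $3nek_1\le k<t-4a$. Apply (4.2) with $k=t-4a$, with $\Omega'\subseteq\Omega_1$, and with $\tau_{x,j}$ coming from teeth. We obtain $\theta t\ge(\delta+|\Omega'|)(t-O(N^9))$. Since $\theta<e+1$ and $N$ is large,
$$\delta+|\Omega_1|\le e.\tag{4.3}$$

*Step 3. Expressing one mode through others.* Choose $k_2\in[2nk_1,(2n+1)k_1)$ with $h(k_2+1)-h(k_2)\le\theta N$. Fix a middle mode $j$ of $M_2$. Choose disjoint $k_2$-element sets $I_1,\dots,I_d\subseteq M_2\setminus\{j\}$, each with at least $nk_1$ modes on either side of $j$. Let $Q_b$ be the space of forms $q$ on $I_b$ for which some $\mathbb C^n$-valued form $p$ on $I_b$ satisfies
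$$p(z)=q(z)z_j\qquad(z\in X^+).\tag{4.4}$$
Each coordinate of $z_j$ imposes at most $h(k_2+1)-h(k_2)$ conditions on $q$. Hence $Q_b$ has codimension at most $n\theta N\le k_2$.

For every $x\in\Omega$, some $q\in Q_b$ has $\bar q(x)\ne0$. To prove this, take $n-1$ disjoint subsets of $I_b$, each with $k_1$ modes on either side of $j$. On the $i$th subset together with $j$, consider the forms $R_i$ that vanish on $X^+$. As $x$ is not loose, the linear forms $R_i(x^{\otimes2k_1},\cdot)$ fill the annihilator of $x$. Choose $R_1,\dots,R_{n-1}$ so that these linear forms are independent.

Let $p(z)$ be the vector of signed maximal minors of the matrix with rows $R_i(z,\cdot)$. It is multilinear because the subsets are disjoint, and we extend it to $I_b$ using $u_0$. For $z\in X^+$, every row annihilates $z_j$, so $p(z)\in\mathbb Cz_j$. Moreover $\bar p(x)\ne0$. Thus $q=u_0(p)$ is as required.

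*Step 4. The curve.* Let $X^\circ$ consist of those $z\in X^+$ at which none of $Q_1,\dots,Q_e$ vanishes identically. Put $\Sigma=\{z_j:z\in X^\circ\}\cap\mathbb F^n$. Choose $q_b\in Q_b$, $b\le e$, nonzero everywhere on $X^\circ$. Choose $I\subseteq M_2\setminus\{j\}$ containing $I_1,\dots,I_e$, with $h(|I|+1)-h(|I|)=\delta$. Let $P$ be the space of value vectors on $X^+$ of forms on $I$. Then $\dim P\le\lambda$.

Let $s,u$ be linear forms, evaluated at $z_j$. Since $\dim(P+sP)\le\dim P+\delta$, we have
$$\dim(P+sP+\dots+s^\lambda P)\le\lambda+\lambda\delta.$$
By (4.4), this space contains the $(\lambda+1)(\delta+1)$ functions $q_1\cdots q_es^\alpha u^\beta$ with $0\le\alpha\le\lambda$ and $0\le\beta\le\delta$. They are therefore dependent. So for all $s,u$ there is a polynomial $\Phi\ne0$ with
$$\Phi(s,u)=0\text{ on }\Sigma,\qquad\deg_s\Phi\le\lambda,\qquad\deg_u\Phi\le\delta.\tag{4.5}$$

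Take $s$ injective on $\Sigma$, and let $u$ run through the $n$ coordinates. By Bézout's inequality, the irreducible components of the common zero set of these $n$ polynomials in the chart $u_0=1$ have total degree at most $D$. At most $n\lambda$ points of $\Sigma$ annihilate one of the leading coefficients in $u$. Components through the other points have dimension at most one, since $s$ has finite fibers on a dense open subset of each. Let $\Gamma$ be the union of the one-dimensional components containing more than $D^2$ points of $\Sigma$. Then $|\Sigma\setminus\Gamma|\le c$.

Now take $s,u$ general. They map $\Gamma$ birationally onto a plane curve whose equation has degree $\deg\Gamma$ in $u$. By Bézout's theorem, the polynomial in (4.5) vanishes on every component of $\Gamma$. Hence $\deg\Gamma\le\delta$.

If $\mathbb F=\mathbb R$, each component of $\Gamma$ has degree at most $D$ and more than $D^2$ real points. So it equals its conjugate and has a smooth real point. Its real points are therefore Zariski dense.

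*Step 5. The equations annihilate $\mathcal A$.* Let $g$ be a homogeneous polynomial of degree $d$ that vanishes on $\Gamma\cup\Sigma$ and is singular at every point of $\Omega_1$. We show that $g\circ\mathcal A=0$.

Let $G$ be the polarization of $g$. Take arbitrary $q_b\in Q_b$, $b\le d$, with $p_b$ as in (4.4), and put $f=G(p_1,\dots,p_d)$. If $z\in X^+$ and $z_j\in\mathbb F^n$, then $f(z)=q_1(z)\cdots q_d(z)g(z_j)=0$. Now let $z$ be a tooth at $x$, so that $x\in\mathbb F^n$. If its mode is outside all the $I_b$, then $f(z)=f(x^{\otimes m})=0$. Otherwise $x\in\Omega_1$, and all but one of the vectors $p_b(z)$ are multiples of $x$. Then $f(z)=0$ because $g$ is singular at $x$. By (2.1), $\bar f\circ\mathcal A=0$.

The vector-valued form $\eta_b(z)=u_0(z_j)p_b(z)-q_b(z)z_j$ on $I_b\cup\{j\}$ vanishes on $X$, except possibly at teeth with mode in $I_b\cup\{j\}$. Let $w$ be a homogeneous polynomial of degree $(d-1)(k_2+1)$ vanishing on $\Omega_1$, and polarize it in other modes of $M_2$. Its product with $\eta_b$ vanishes on all of $X$. So every coordinate of $w\bar\eta_b$ annihilates $\mathcal A$. As polynomials in $v$,
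$$u_0^d\bar f-\bar q_1\cdots\bar q_d\,g=\sum_bG(u_0\bar p_1,\dots,u_0\bar p_{b-1},\bar\eta_b,\bar q_{b+1}v,\dots,\bar q_dv).$$
At $v=x\in\Omega_1$, the arguments other than $\bar\eta_b$ are multiples of $x$. So the coefficient of each coordinate of $\bar\eta_b$ is a polynomial $w$ as above. Consequently,
$$(\bar q_1\cdots\bar q_d\,g)\circ\mathcal A=0\qquad\text{for all }q_b\in Q_b.$$

Suppose that $g\circ\mathcal A\ne0$. Then, for some $b$, there is a nonzero tensor $\mathcal B=(\bar q_1\cdots\bar q_{b-1}g)\circ\mathcal A$ annihilated by $\bar q$ for every $q\in Q_b$. Step 3 gives $\rho_{k_2}(\mathcal B)\le k_2$. By Lemma 2.2, a further contraction of $\mathcal B$ is a nonzero power of some $x$. The total degree of contraction is at most $d(k_2+1)\le dt$, so $x\in\Omega$. But $\bar q(x)=0$ for all $q\in Q_b$, contrary to Step 3.

By the choice of $d$, the whole ideal of the union of $\Gamma$, $\Sigma$, and the double points at $\Omega_1$ annihilates $\mathcal A$ in degree $m$. Thus $\mathcal A$ is a combination of $m$th powers of points of $\Gamma\cup\Sigma$ and of one symmetric product $x^{m-1}v_x$ for each $x\in\Omega_1$. By the density established in Step 4, such a combination exists over $\mathbb F$. Each $x^{m-1}v_x$ lies in the span of the $m$th powers of the points of one line. Adding these lines to $\Gamma$ and using (4.3) finishes the proof. ∎

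**Proposition 4.2.** *For $K\ge1$ and $0<\varepsilon<1$, there are $c,m_0$ with the following property. If $m\ge m_0$ and $\mathcal A\in S^m(V)$ has an irreducible rank decomposition with $r\le Km$ terms, then $\mathcal A$ has type $(e,c)$ with $e=\lfloor r/m+\varepsilon\rfloor$. In particular,*
$$em-\varepsilon m\le r\le r_S(\mathcal A)\le em+e+c.$$

*Proof.* We may assume that $\mathcal A$ is concise, so only finitely many pairs $(n,e)$ occur. Put $\theta=e+1-\varepsilon/2$. Then $r/m<\theta-\varepsilon/2$. Choose a small $\varepsilon'>0$ with
$$(1-4\varepsilon')(\theta-\varepsilon')>\theta-\varepsilon/2+\varepsilon'.$$
Take $t,T$ from Proposition 4.1, with $K/\varepsilon'+1\le\varepsilon't$, and enlarge $T$ to a multiple of $t$. Take $M$ from Proposition 3.3, applied with $\varepsilon'$.

Call a $t$-element set $I$ good if $h_X(I)\le\theta t$, and bad otherwise. By Ramsey's theorem, all but boundedly many modes of $M$ can be partitioned into $T$-element sets whose $t$-element subsets are all good or all bad. If the first case never occurs, $M$ contains at least $(1-4\varepsilon')m/t$ disjoint bad sets. Proposition 3.3 then gives $(1-4\varepsilon')(\theta-\varepsilon')m\le r+\varepsilon'm$, a contradiction. Hence Proposition 4.1 applies. ∎

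The main result of this section now follows.

**Theorem 4.3.** *For all $K,\varepsilon>0$ there is $m_0$ with the following property. Let $m\ge m_0$ and $\mathcal A\in S^m(\mathbb F^n)$, with $n$ arbitrary. Suppose that $r(\mathcal A)\le\rho_k(\mathcal A)+Km$ for some $1\le k<m/3$. Then*
$$r_S(\mathcal A)\le r(\mathcal A)+\varepsilon m.$$
*Moreover, the number of nonsymmetric terms in any rank decomposition of $\mathcal A$ is within $\varepsilon m$ of an integer multiple of $m$.*

*Proof.* We may assume $K\ge1$ and $\varepsilon<1$. Partition a rank decomposition into symmetric terms and irreducible parts, with sums $\mathcal A_1,\dots,\mathcal A_p$ and sizes $r_1,\dots,r_p$. Subadditivity of $\rho_k$ gives
$$\sum_i\bigl(r_i-\rho_k(\mathcal A_i)\bigr)\le r(\mathcal A)-\rho_k(\mathcal A).\tag{4.6}$$
Lemma 3.2, applied to three disjoint $k$-element sets, gives $r_i-\rho_k(\mathcal A_i)\ge(r_i-1)/3\ge r_i/4$. Thus $\sum_i r_i\le4Km$. Since $r_i\ge m$, we have $p\le4K$. Apply Proposition 4.2 to each part, with $4K$ and $\varepsilon/(8K)$, and add the inequalities. Both assertions follow, since the number of nonsymmetric terms is $\sum_i r_i$. ∎

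**Example 4.4.** For independent $x,y\in\mathbb R^2$, the sum of the $m$ outer products having one factor $y$ and all other factors $x$ has rank $m$ [17, Section 4]. It is a Hankel tensor, and real rank is additive on direct sums with a Hankel summand [12, Theorem 2.1]. So the direct sum of $e$ copies has a rank decomposition with exactly $em$ nonsymmetric terms. Every multiple of $m$ therefore occurs in Theorem 4.3, for suitable $K$.

## 5. Comon's Conjecture up to nearly three times the order

In this section $\mathbb F=\mathbb C$. For a finite subscheme $Z$ of $\mathbb P(V)$, let $\langle Z\rangle\subseteq S^m(V)$ be the span of its Veronese image. Let $\ell(\mathcal A)$ be the least length of a scheme $Z$ with $\mathcal A\in\langle Z\rangle$, and call $Z$ *minimal* if it has this length. This invariant, the cactus rank, is subadditive and bounds every $\rho_k(\mathcal A)$.

We use Sylvester's theorem [6] in the following form. Let $\mathcal B$ lie in the span of the $m$th powers of the points of a line ($\gamma=1$) or a smooth conic ($\gamma=2$). Let $D$ be an effective divisor of least degree on this curve with $\mathcal B\in\langle D\rangle$. Then
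$$r_S(\mathcal B)+\deg D\le\gamma m+2,\tag{5.1}$$
and $\deg D=\max_k\rho_k(\mathcal B)$ if $\gamma=1$.

The proof of the next lemma is the Dyson transform argument for linear Kneser theorems [3, 11, 15].

**Lemma 5.1.** *Let $X$ be an irreducible rank decomposition of $\mathcal A$ with $r$ terms. For disjoint sets of modes $I_b$,*
$$\sum_b\bigl(h_X(I_b)-1\bigr)\le r+\ell(\mathcal A)-2.$$

*Proof.* Take a minimal scheme $Z$ and an affine chart containing $Z$ and all factors of $X$. Let $R=\mathbb C^X\times\mathcal O_Z$. Let $P_I\subseteq R$ consist of the pairs $(f|_X,\bar f|_Z)$, where $f$ is a form on $I$. Then $1\in P_I$, and $P_IP_J=P_{I\cup J}$ for disjoint $I,J$. The two expressions for $\mathcal A$ give a nonzero functional $\mu$ on $R$ vanishing on $P_{[m]}$. So $\dim P_{[m]}\le r+\ell(\mathcal A)-1$.

No idempotent $\pi\ne0,1$ satisfies $\pi P_{[m]}\subseteq P_{[m]}$. Otherwise $\mu(\pi P_{[m]})=0$, so the terms selected by $\pi$ have a symmetric sum. By irreducibility, after exchanging $\pi$ and $1-\pi$ if necessary, $\pi$ vanishes on $X$. The part of $Z$ selected by $\pi$ then contributes zero to $\mathcal A$, contradicting minimality.

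It suffices to prove that $\dim PL\ge\dim P+h_X(J)-1$ for $P=P_I$ and $L=P_J$, with $I,J$ disjoint. Suppose this fails. For a unit $u\in P$, replace $(P,L)$ by $(P+uL,\,L\cap u^{-1}P)$. This preserves the sum of the dimensions, keeps 1 in both spaces, and does not enlarge their product. Repeat with units of the new first space for as long as the second space can be made smaller. Since the units span the first space, we end with a pair $(P',L')$ satisfying
$$P'L'=P',\qquad uL\subseteq P'\subseteq PL.$$

By assumption, $\dim L'>\dim L-h_X(J)+1$. So some element of $L'$ is nonconstant on $X$. The algebra it generates contains an idempotent $\pi\ne0,1$. This idempotent stabilizes $P'$, so $\pi uL\subseteq PL$. There are finitely many idempotents, and the units are Zariski dense in $P$. Hence one $\pi$ satisfies $\pi PL\subseteq PL$. It then stabilizes $P_{[m]}$, a contradiction. ∎

**Theorem 5.2.** *For every $\varepsilon>0$ there is $m_0$ with the following property. Let $m\ge m_0$ and $\mathcal A\in S^m(\mathbb C^n)$, with $n$ arbitrary. If*
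$$r(\mathcal A)\le\rho_k(\mathcal A)+3(m-k)-\varepsilon m$$
*for some $1\le k<m/3$, then $r_S(\mathcal A)=r(\mathcal A)$.*

*Proof.* We may assume $\varepsilon\le1/4$. Partition a rank decomposition as in Theorem 4.3, and apply Proposition 4.2 to each part with $K=12$ and $\varepsilon/2$. By (4.1), a part with parameter $e$ has
$$r_i-\rho_k(\mathcal A_i)\ge e(m-k)-\varepsilon m/2-O(1).$$
So (4.6) forces $e\le2$. It suffices to prove equality of the ranks for each part. We therefore assume that $\mathcal A$ is concise, has type $(e,c)$ with $e\le2$, and has an irreducible rank decomposition $X$ with $r\ge(e-\varepsilon/2)m$ terms. Write $r_S=r_S(\mathcal A)$ and $\ell=\ell(\mathcal A)$.

The curve is a smooth conic or a union of at most two lines. By (5.1),
$$r+\ell\le r_S+\ell\le em+O(1).\tag{5.2}$$
In particular, $\ell\le m/4$. Lemma 5.1, applied to single modes, gives $r+\ell\ge(n-1)m+2$. Hence $n\le3$. The binary case is [17, Corollary 3.12], so let $n=3$. Then
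$$r+\ell\ge2m+2.\tag{5.3}$$

Lemma 5.1 for disjoint pairs of modes, together with (5.2), gives a pair $I$ with $h_X(I)\le5$. Thus $\rho_2(\mathcal A)\le5$, and a nonzero quadratic polynomial $q$ annihilates $\mathcal A$. If $\rho_2(\mathcal A)\le4$, there is a pencil of such polynomials, and we choose $q$ not a square.

Suppose that $\rho_2(\mathcal A)=5$. Then $\langle X\rangle_I$ is the column space of the unfolding, which consists of symmetric matrices annihilated by $q$. So the factors in the modes $I$ lie on the conic $q=0$. They span $V$, so again $q$ is not a square. Furthermore, some term is nonsymmetric in some pair of modes $I'$, and then $h_X(I')\ge6$. Lemma 5.1, applied to $I'$ and the remaining single modes, shows that
$$\rho_2(\mathcal A)=5\quad\Longrightarrow\quad r+\ell\ge2m+3.\tag{5.4}$$

In either case, $\mathcal A$ lies in the span of the $m$th powers of the points of a reduced conic. If the conic is smooth, (5.1) and (5.3) give $r_S\le r$.

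Otherwise $\mathcal A=\mathcal B_1+\mathcal B_2$, where $\mathcal B_i$ belongs to a line $L_i$ and $L_1\cap L_2=\{x\}$. Let $D_i$ be a least divisor for $\mathcal B_i$, of degree $\ell_i$. Up to a multiple of $x^{\otimes m}$, the tensor $\mathcal B_i$ is a linear projection of $\mathcal A$, so $\ell_i\le\ell+1$.

Divisors of degree at most $m+1$ on a line have linearly independent Veronese images. Therefore, adding to $\mathcal B_i$ a general element of $\langle x\rangle$, or of $\langle2x\rangle$, makes its least divisor contain $x$, or $2x$, respectively. By moving a general multiple of $x^{\otimes m}$ between the summands, we may assume that $x\in D_1\cap D_2$. Then $Z=D_1\cup D_2$ has length $\ell_1+\ell_2-1$, and
$$\mathcal A\in\langle Z\rangle,\qquad r_S\le2m+4-\ell_1-\ell_2.$$
If $Z$ is not minimal, then $r_S+\ell\le2m+2$, and (5.3) finishes the proof. So assume that $Z$ is minimal. Then $r_S+\ell\le2m+3$. Conciseness gives $\ell_1,\ell_2\ge2$, and we may assume $\ell_1\ge\ell_2$.

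*Case 1: $\ell_2\ge3$.* Polynomials of degree $m-2$ map onto $\mathcal O_Z$. If a quadratic polynomial annihilates $\mathcal A$, the functional on $\mathcal O_Z$ defining $\mathcal A$ therefore vanishes on the ideal it generates. By minimality, the polynomial vanishes on $Z$, and hence on both lines. Thus $\rho_2(\mathcal A)=5$, and (5.4) gives $r_S\le r$.

*Case 2: $D_2$ consists of two distinct points.* Then $r_S\le m+4-\ell_1$ and $\ell=\ell_1+1$. This contradicts (5.3).

*Case 3: $D_2=2x$.* Write $\mathcal B_2=x^{m-1}v$. For a general vector $v'$ representing a point of $L_1$, replace the summands by $\mathcal B_1+x^{m-1}v'$ and $x^{m-1}(v-v')$, and change $L_2$ accordingly. Both new divisors contain $2x$. The local ring of their union at $x$ is $\mathbb C[y,z]/(yz,y^\alpha,z^\beta)$ with $\alpha,\beta\ge2$, and its socle has dimension two. The functional defining $\mathcal A$ vanishes on a nonzero socle element, which spans an ideal. So the new union is not minimal, and $r_S\le r$ as before. ∎

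Taking $k=1$ gives the following statement.

**Corollary 5.3.** *For every $\varepsilon>0$ and all sufficiently large $m$, Comon's Conjecture holds for every complex symmetric tensor of order $m$ with $r(\mathcal A)\le\rho_1(\mathcal A)+(3-\varepsilon)m$. In particular, it holds when $r(\mathcal A)\le(3-\varepsilon)m$.*

**Remark 5.4.** Inequality (5.1) fails over $\mathbb R$, and Theorem 5.2 makes no claim about real ranks. We do not know whether the error $\varepsilon m$ in Theorem 4.3 can be replaced by a constant depending only on $K$.
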